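\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathrm{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{Heavy-tailed Covariates Break the Quadratic Sample Barrier in Robust and Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When both covariates and responses contain outliers, polynomial-time estimation of an $s$-sparse regression vector is believed to need about $s^2$ samples. We show that the exponent depends on the tails of the covariates, and that heavier tails lower it. Let the coordinates of the covariates be i.i.d.\ with tail index $\alpha$. If $2<\alpha<4$, then $O(s^{\alpha/2}\log d)$ samples suffice under Huber contamination. If $\alpha<2$, then $O(s\log d)$ samples suffice even under strong contamination. Both estimators run in time linear in the dimension $d$. Statistical query and low-degree lower bounds show that the exponent $\alpha/2$ is optimal, and that the exponent is $2$ under Huber contamination for $\alpha\ge4$ and under strong contamination for all $\alpha>2$.
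\end{abstract}

\section{Introduction}
The lasso estimates an $s$-sparse coefficient vector in dimension $d$ from about $s\log d$ samples. If a constant fraction of the samples, covariates included, is replaced by outliers, this number is still sufficient in principle \cite{Gao}, but the known polynomial-time estimators need about $s^2\log d$ samples \cite{BDLS,LSLC,Sas,SF,LN}. For Gaussian data there is evidence that the loss cannot be avoided \cite{DKS,BB,LN}. Sasai \cite{Sas} treated heavy-tailed covariates and left open whether $s^2$ samples are needed there, and the question is raised again in \cite{SF}.

In the present paper, we answer this question distribution by distribution, for covariates with i.i.d.\ coordinates. The clean data are i.i.d.\ and follow
\begin{align}\label{model}
y_i=x_i^\top\beta^*+\xi_i,\quad i=1,\dots,2n,
\end{align}
where $\beta^*\in\R^d$ has at most $s$ non-zero elements, $\xi_i$ is independent of $x_i$, and $\E|\xi_i|\le\sigma$. The sample size is written as $2n$ because we split the sample. We observe $\{Y_i,X_i\}_{i=1}^{2n}$, where
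\begin{align}\label{model:adv}
(Y_i,X_i)=(y_i,x_i)\ \text{ for } i\notin\mc O,\qquad |\mc O|\le\eps n .
\end{align}
Under \emph{strong contamination}, the set $\mc O$ and the outliers $\{Y_i,X_i\}_{i\in\mc O}$ are arbitrary. Under \emph{Huber contamination}, they are independent of the clean data, although they may depend on $\beta^*$ and on the distributions. For example, if $P$ is the clean law and $Q$ is any law, an i.i.d.\ sample from $(1-\eps/4)P+(\eps/4)Q$ is of this form except with probability $e^{-\eps n/6}$.

Our result is as follows. The precise statements are in Section \ref{sec:results}.

\begin{theorem}\label{t:informal}
Suppose that the coordinates of $x_i$ are i.i.d.\ and symmetric, with $\Pb(|x_{ij}|\ge t)\asymp t^{-\alpha}$ for $t\ge1$. Define the exponent $\mathsf e$ by
\begin{center}
\begin{tabular}{l|ccc}
 & $0<\alpha<2$ & $2<\alpha<4$ & $\alpha\ge4$\\ \hline
Huber contamination & $1$ & $\alpha/2$ & $2$\\
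strong contamination & $1$ & $2$ & $2$
\end{tabular}
\end{center}
If $\eps$ is a small constant and $n\ge Cs^{\mathsf e}\log d$, then a polynomial-time estimator satisfies $\|\hat\beta-\beta^*\|_2\le\sigma$ with high probability. Conversely, let $\alpha>2$, $d\ge s^3$ and $n\le s^{\mathsf e-\Omega(1)}$. Then, for every fixed $\eps>0$, a statistical query algorithm needs $\exp(s^{\Omega(1)})$ queries to guarantee error $O(\sigma)$.
\end{theorem}

Thus Student $t$ covariates with three degrees of freedom need about $s^{3/2}$ samples under Huber contamination and $s^2$ under strong contamination, while Cauchy covariates need about $s$. Finite kurtosis, which is assumed in \cite{Sas,SF}, marks the point where the exponent for Huber contamination reaches $2$. For $2<\alpha<4$, the two contamination models are separated by a power of $s$, and the separation is purely computational (Remark \ref{r:rate}).

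For Huber contamination and $\alpha>2$ we obtain the whole error rate. Up to logarithmic factors, and as long as the bracket is below a small constant, the upper and lower bounds meet at
\begin{align}\label{rate}
\sigma\left(\sqrt{\frac sn}+\eps+\frac{\sqrt s\,\eps^{1-2/q}}{n^{1/q}}\right),\qquad q=\min(\alpha,4).
\end{align}
The last term is the price of computation. It tends to the first term as $\alpha\downarrow2$.

The reason for the exponent $\alpha/2$ is simple. If $\beta_j^*\asymp\sigma/\sqrt s$, then an entry $|x_{ij}|\gtrsim\sqrt s$ has a constant effect on the sign of $y_i$. Such entries occur with probability about $s^{-\alpha/2}$. A relevant column therefore has an excess of large entries that agree in sign with the response. Added outliers cannot hide an excess. They can give many irrelevant columns a similar excess, and the main task of our method is to limit the number of those columns. A strong adversary can instead delete the informative rows, which form a fraction of about $s^{1-\alpha/2}$ of the sample. This is within its budget when $\alpha>2$, but not when $\alpha<2$.

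The closest upper bound is due to Liu and Novikov \cite{LN}, who improved on \cite{Sas} and obtained error $O(\sigma\sqrt\eps)$ from $s^2\log(d)/\eps$ samples under coordinatewise fourth moments. The estimators of \cite{CCM,MG} use fewer samples, but their error at fixed $\eps$ grows with $s$. For mean estimation, \cite{MCHFH} avoids the barrier under additional assumptions on the signal. The lower bound in \cite{LN} is for Gaussian covariates, whereas ours holds for every product design of the kind above, and for lighter tails too. Large covariates have been used to advantage before, in settings where the covariates are clean: \cite{LZ} uses ratio statistics with stable designs in compressed sensing, and \cite{DGKPX} obtains faster rates, with an inefficient estimator, when only responses are contaminated.

We note three limitations. Unlike \cite{Sas,LN}, we assume independent coordinates. Our lower bounds hold in the statistical query and low-degree models, and are not reductions from planted clique. The boundary case $\alpha=2$ is not treated.

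Section \ref{sec:method} gives the estimators and the theorems. Section \ref{sec:key} states the key propositions and derives the theorems from them. Section \ref{sec:proofs} proves the propositions.

\section{Method}\label{sec:method}
\begin{definition}[Tail index]
Let $\alpha>0$ and $K\ge1$. A symmetric law $\mu$ on $\R$ has \emph{index at least $\alpha$} if
\[
\mu(|x|\ge1)\ge1/K\quad\text{and}\quad\mu(|x|\ge t)\le Kt^{-\alpha}\ \text{ for all }t>0 .
\]
It has \emph{index exactly $\alpha$} if, in addition, $\mu(|x|\ge t)\ge t^{-\alpha}/K$ for all $t\ge1$.
\end{definition}

The estimators use $\alpha,K,s,\eps,\sigma$, a bound $R$ on the norm of $\beta^*$, a number of iterations $T$ and a confidence level $\delta\in(0,1)$. They do not use $\mu$ itself. Define
\begin{align}
L=\log\frac{dT}{\delta},\quad r_d=\sqrt{\frac{sL}{n}},\quad r_o=\eps\sqrt{\log\frac1\eps},\quad r_{(q)}=\sqrt s\,\eps^{1-2/q}\left(\frac Ln\right)^{1/q}.
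\end{align}

For $\alpha>2$ we distinguish two cases:
\begin{itemize}
\item[(H)] Huber contamination, where we use SCREENING and put $\rho_*=C_*(r_d+r_o+r_{(\alpha)})$;
\item[(S)] strong contamination, where we skip it and put $\rho_*=C_*(r_d+r_o+r_{(4)})$.
\end{itemize}
Here $C_*\ge1$ is a large constant. Let
\[
\sigma_x=\Big(1+\frac{2K}{\alpha-2}\Big)^{1/2},\qquad \gamma=\frac1{6K\sigma_x},\qquad s'=\lceil(2+\gamma^{-2})s\rceil,
\]
so that $\E x_{ij}^2\le\sigma_x^2$. Let $Z_i$ be the vector of the signs of $X_i$, where $\sgn(0)$ is an independent fair sign. Let $\upsilon_1,\dots,\upsilon_{2n}$ be independent and uniform on $[-1,1]$. For $U\subset[d]=\{1,\dots,d\}$, the vector $v_U$ equals $v$ on $U$ and zero elsewhere.

\begin{algorithm}[H]
\caption{SCREENED-SPARSE-ESTIMATION ($\alpha>2$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\beta\leftarrow0$, $r\leftarrow R$
\FOR{$t=1,\dots,T$}
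\STATE $\rho\leftarrow r/(r+\sigma)$, $\lambda\leftarrow4\sigma_x(r+\sigma)$; {\bf if} $\rho<\rho_*$, {\bf return} $\hat\beta=\beta$
\STATE $b_i\leftarrow\sgn(Y_i-X_i^\top\beta+\lambda\upsilon_i)$ for all $i$
\STATE $U\leftarrow\text{SCREENING}(\{b_i,X_i\}_{i\le n},\rho)$ in case (H), and $U\leftarrow[d]$ in case (S)
\STATE $\hat w\leftarrow\text{COMPUTE-WEIGHT}(\{Z_i\}_{i>n},U)$, \ $\hat g\leftarrow n^{-1}\sum_{i>n}\hat w_ib_i(Z_i)_U$
\STATE $r\leftarrow(1-\gamma)r$, \ $\beta\leftarrow\text{ROUNDING}(\beta+\lambda\hat g/\sigma_x,\ \gamma r/\sqrt s)$
\ENDFOR
\STATE {\bf return} $\hat\beta=\beta$
\end{algorithmic}
\end{algorithm}

\subsection{SCREENING}
SCREENING reduces the $d$ columns to $O(n)$ candidates. Let $A_*=(\eps^2n/L)^{1/\alpha}$. A \emph{level} is a number $A\in\{1,2,4,\dots\}$ with $A\le A_*$. For each level, and a large constant $C_m\ge1$, put
\begin{align}\label{par}
\omega=(A/A_*)^{\alpha/2-1},\quad\eta=\eps\omega,\quad\kappa=\frac{\eps^2}{\rho^2A^\alpha},\quad m=\lceil C_mn\rho^2\omega\rceil .
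\end{align}

\begin{algorithm}[H]
\caption{TAIL-VOTE}
\begin{algorithmic}[1]
\REQUIRE $\{b_i,X_i\}_{i\le n}$ and a level $A$
\STATE $V\leftarrow[d]$ and $w_j\leftarrow1$ for all $j$; throughout, $W$ denotes the current value of $\sum_{j\in V}w_j$
\FOR{$i=1,\dots,n$}
\WHILE{some $j\in V$ has $w_j>\kappa W$}
\STATE remove $j$ from $V$; {\bf if} $m$ indices have been removed or $V=\emptyset$, {\bf return} $[d]\setminus V$
\ENDWHILE
\STATE $a_j\leftarrow\I(b_iX_{ij}\ge A)$ for $j\in V$
\STATE {\bf if} $\sum_{j\in V}w_ja_j\le(K+2)A^{-\alpha}W$, set $w_j\leftarrow w_je^{\eta a_j}$ for all $j\in V$
\ENDFOR
\STATE {\bf return} $[d]\setminus V$
\end{algorithmic}
\end{algorithm}

The multiplicative update is in the style of Winnow \cite{Lit}. Line 7 ignores a row that votes for too much of the current weight, which limits the effect of an outlier. Line 4 keeps the weights spread out, so that a clean row is rarely ignored.

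SCREENING runs TAIL-VOTE at every level, once with $\{b_i\}$ and once with $\{-b_i\}$. It returns the union $U$ of the outputs and of the set $U_0$ of the $\min(s',d)$ coordinates of $\bar g=n^{-1}\sum_{i\le n}b_iZ_i$ that are largest in absolute value.

\subsection{COMPUTE-WEIGHT}
Let $\mathfrak M_U$ be the set of positive semidefinite matrices $M$ supported on $U\times U$ with $\mathrm{Tr}(M)\le1$ and $\sum_{j,k}|M_{jk}|\le s'$. COMPUTE-WEIGHT solves, to additive accuracy $\eps$, the convex problem
\begin{align}\label{cw}
\min_{w\in[0,1]^n,\ \sum_iw_i\ge(1-\eps)n}\ \ \max_{M\in\mathfrak M_U}\ \frac1n\sum_{i>n}w_iZ_i^\top MZ_i .
\end{align}
This is a version of the semidefinite program of \cite{BDLS}. As in \cite{PJL,Sas}, its objective involves only the covariates. We apply it to their signs, so no fourth moment is needed.

\subsection{ROUNDING}
ROUNDING$(v,\tau)$ rounds each coordinate of $v$ toward zero to a multiple of $\tau$. This keeps the iterates sparse. It also confines them to a finite set, so that the same data can be used in every iteration.

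\subsection{COVERING}
For $\alpha<2$, a large residual is usually caused by a single large entry. We explain these residuals by a greedy cover, a device used against malicious errors in \cite{KL}. Write $\|v\|_\alpha^\alpha=\sum_j|v_j|^\alpha$. The algorithm has a target accuracy $\rho_0\in(0,1]$ and constants $\zeta\le1/4$ and $\Lambda\ge2$.

\begin{algorithm}[H]
\caption{COVERING ($\alpha<2$)}\label{alg:cover}
\begin{algorithmic}[1]
\STATE $\beta\leftarrow0$, $r\leftarrow R$
\FOR{$t=1,\dots,T$, as long as $r\ge\rho_0\sigma$,}
\STATE $\tau\leftarrow\zeta^2rs^{-1/\alpha}$, $\lambda\leftarrow\Lambda r$, $\hat u\leftarrow0$; mark the rows $i\le n$ as uncovered
\FOR{$j\in[d]$ and $u\in\tau\Z$ with $0<|u|\le2r$, in non-increasing order of $|u|$,}
\STATE find the uncovered rows with $|uX_{ij}|\ge\lambda$ and $|Y_i-X_i^\top\beta-uX_{ij}|\le\zeta|uX_{ij}|$
\STATE {\bf if} $\hat u_j=0$ and there are at least $n(|u|/\lambda)^\alpha/(4K)$ of them, cover them and set $\hat u_j\leftarrow u$
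\ENDFOR
\STATE $\beta\leftarrow\beta+\hat u$, $r\leftarrow r/2$
\ENDFOR
\STATE {\bf return} $\hat\beta=\beta$
\end{algorithmic}
\end{algorithm}

\subsection{Results}\label{sec:results}
\begin{assumption}\label{a:1}
In \eqref{model} and \eqref{model:adv}, assume that
\begin{itemize}
\item[(i)] the coordinates of $x_i$ are i.i.d.\ with a law $\mu$ of index at least $\alpha$,
\item[(ii)] $\xi_i$ is independent of $x_i$ and $\E|\xi_i|\le\sigma$,
\item[(iii)] $d\ge3$, $1\le s\le d$ and $1/n\le\eps\le1/3$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{t:main}
Suppose that Assumption \ref{a:1} holds with $\alpha>2$ and that $\|\beta^*\|_2\le R$. In case (H), suppose also that $\mu$ has index exactly $\alpha$. There are constants $C_m,C_*$, depending only on $\alpha$ and $K$, such that if $\rho_*\le1/2$, then with probability at least $1-\delta$ the output of Algorithm \ref{alg:main} satisfies
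\[
\|\hat\beta-\beta^*\|_2\le\max\{(1-\gamma)^TR,\ 2\sigma\rho_*\}.
\]
An iteration takes $O(nd\log n)+\mathrm{poly}(n)$ operations in case (H), and $\mathrm{poly}(n,d)$ operations in case (S).
\end{theorem}

\begin{theorem}\label{t:cover}
Suppose that Assumption \ref{a:1} holds, that $\mu$ has index exactly $\alpha\in(0,2)$, and that $\|\beta^*\|_\alpha\le R$. There are constants $\zeta,\Lambda,c>0$, depending only on $\alpha,K,\rho_0$, such that if $\eps+r_d\le c$, then under strong contamination, with probability at least $1-\delta$, the output of Algorithm \ref{alg:cover} satisfies
\[
\|\hat\beta-\beta^*\|_2\le\|\hat\beta-\beta^*\|_\alpha\le\max\{2^{-T}R,\ \rho_0\sigma\}.
\]
An iteration takes $O(nds^{1/\alpha})$ operations.
\end{theorem}

For the lower bound we use the oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX}, which models access to $n$ samples. A query is a $[0,1]$-valued function of one observation. If its mean is $p$, the oracle may return any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

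\begin{theorem}\label{t:lower}
Let $\mu$ be any law of index at least $\alpha>2$, and let $\bar\rho>0$. There are a noise law, depending only on $\alpha$, with $\sigma=\E|\xi_i|<\infty$, and a constant $c=c(\alpha,K,\bar\rho)>0$ with the following property. Let $0<\eps\le1/3$, $\eps^2n\ge1$ and $d\ge e^4s^2$, let $D\ge1$ be an integer, and define
\begin{align*}
\text{\rm(H)}\quad\rho&=\min\big\{\bar\rho,\ c\eps\sqrt s\,(D^2\eps^2n)^{-1/q}\big\},&q&=\min(\alpha,4),\\
\text{\rm(S)}\quad\rho&=\min\big\{\bar\rho,\ c\eps\sqrt s\,(D^2\eps^2n)^{-1/q},\ c\eps s^{1/2-1/\alpha}\big\},&q&=4.
\end{align*}
For every algorithm making at most $(d/s^2)^{D/2}/8$ queries to $\mathrm{VSTAT}(n)$, there are an $s$-sparse $\beta^*$, a contaminated law and valid oracle answers for which $\|\hat\beta-\beta^*\|_2\ge\sigma\rho$ with probability at least $2/3$. With $P$ denoting the clean law, the contaminated law has the form $(1-\eps)P+\eps Q$ in case (H), and is within total variation distance $2\eps$ of $P$ in case (S).
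\end{theorem}

A strong adversary can simulate the law in case (S) by replacing about a fraction $2\eps$ of the sample. For fixed $\eps$ and large $s$, we have $\rho=\bar\rho$ whenever $nD^2\ll s^{q/2}$. Hence the three theorems give Theorem \ref{t:informal}. The same hard instances satisfy a low-degree bound, which is \eqref{lowdeg} below.

\begin{remark}\label{r:rate}
Theorem \ref{t:lower} shows that the last term of \eqref{rate} is needed; when $\eps^2n<1$, it is dominated by the first term. The first two terms are needed by all estimators. Indeed, for the noise law of Theorem \ref{t:lower}, the Kullback--Leibler divergence between two clean laws is $O(\|\beta-\beta'\|_2^2)$, so Fano's inequality and the two-point argument of \cite{CGR} apply. If computation is ignored, $\mathfrak M_U$ can be replaced by the matrices $vv^\top$ with $v$ an $s'$-sparse unit vector. The proof of case (S) then holds without $r_{(4)}$, so $n\asymp sL$ suffices under both contamination models.
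\end{remark}

\begin{remark}
The norm of $\beta^*$ affects the sample size only through $\log T$, and $T$ is logarithmic in the ratio of $R$ to the final error. This term is omitted in Theorem \ref{t:informal}. For laws with an exact index, symmetry can be arranged by taking differences of pairs of observations. The linear dependence of the running time on $d$ may be compared with the superlinear dependence of the fast algorithms for robust sparse mean estimation in \cite{Pen,IP}.
\end{remark}

\section{Key propositions}\label{sec:key}
Propositions \ref{p:round}--\ref{p:weight} are stated under the assumptions of Theorem \ref{t:main}. In them and in their proofs, $C$ denotes constants that depend only on $\alpha$ and $K$, and not on $C_*$. We write $\|v\|_{(s')}$ for the $\ell_2$ norm of the $s'$ coordinates of $v$ that are largest in absolute value.

Fix $r>0$ with $\rho=r/(r+\sigma)\ge\rho_*$, let $\lambda=4\sigma_x(r+\sigma)$, and define
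\[
\mc N_r=\{\beta\in(\gamma r/\sqrt s)\Z^d:\ \|\beta-\beta^*\|_2\le r\}.
\]
A vector in $\mc N_r$ has at most $s/\gamma^2$ non-zero elements outside $\supp\beta^*$, and each coordinate takes at most $2\sqrt s/\gamma+1$ values. Hence $|\mc N_r|\le e^{C_0sL}$ for some $C_0=C_0(\alpha,K)$. We call an event \emph{likely} if its probability is at least $1-e^{-(C_0+2)sL}$.

We consider one iteration of Algorithm \ref{alg:main} started from a non-random $\beta\in\mc N_r$, and put $\Delta=\beta^*-\beta$. Let $b_i^\circ$ and $z_i$ be the values of $b_i$ and $Z_i$ computed from the clean data, and let $g=\E b_i^\circ z_i$. The first proposition is deterministic.

\begin{proposition}\label{p:round}
Suppose that $g_j=\ell_j\Delta_j/\lambda$ with $1/(2K)\le\ell_j\le\sigma_x$ for all $j$, and that $(\lambda/\sigma_x)\|\hat g-g\|_{(s')}\le\gamma r/2$. Then the next iterate belongs to $\mc N_{(1-\gamma)r}$.
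\end{proposition}

\begin{proposition}\label{p:bias}
The vector $g$ has the form assumed in Proposition \ref{p:round}. In case (H), for $A\ge1$ and $p=\mu([A,\infty))$, we have $\Pb(b_i^\circ x_{ij}\ge A)=p(1+\theta_j)$, where $\theta_j$ has the sign of $\Delta_j$ and
\[
\tfrac12\min\{A|\Delta_j|/\lambda,\tfrac12\}\le|\theta_j|\le2K^2A|\Delta_j|/\lambda .
\]
\end{proposition}

The next proposition is the main step. Its failure probability is exponentially small in the number of missed coordinates, which permits a union bound over $\mc N_r$.

\begin{proposition}\label{p:vote}
In case (H), for every $C'>0$ there are $B\ge8K$ and $C_m$, depending only on $C'$ and $K$, such that the following holds if $B\eps\le1/2$. Let $A$ be a level, and let $J$ be a non-empty set with $\Delta_j\ge B\eps\lambda/A$ for all $j\in J$. Then the output of TAIL-VOTE is disjoint from $J$ with probability at most
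\[
\exp\{-C'|J|L(A_*/A)^{1+\alpha/2}\}.
\]
The same holds with $(-b_i,-\Delta)$ in place of $(b_i,\Delta)$.
\end{proposition}

\begin{proposition}\label{p:screen}
In case (H), for a suitable $C_m$ and all large $C_*$, we have $|U|\le Cn\rho^2$, and it is likely that $\|\Delta_{U^c}\|_2\le C\lambda(r_d+r_{(\alpha)})$.
\end{proposition}

\begin{proposition}\label{p:weight}
In case (H), it is likely that $\|\hat g-g_U\|_{(s')}\le C(r_d+r_o+\sqrt{\eps\rho})$. In case (S), we have $\|\hat g-g\|_{(s')}\le C(r_d+r_o+r_{(4)})$ on the intersection of a likely event with an event of probability at least $1-\delta/2$ that does not depend on $(r,\beta)$.
\end{proposition}

The last two propositions concern Theorems \ref{t:cover} and \ref{t:lower}.

\begin{proposition}\label{p:cover}
Under the assumptions of Theorem \ref{t:cover}, fix $r>0$ with $r\ge\rho_0\sigma$. With probability at least $1-\delta/T$, for every $\beta\in\tau\Z^d$ with $\|\beta^*-\beta\|_\alpha\le r$, one iteration of Algorithm \ref{alg:cover} gives $\|\beta^*-\beta-\hat u\|_\alpha\le r/2$.
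\end{proposition}

\begin{proposition}\label{p:hard}
In the setting of Theorem \ref{t:lower}, for each $S\subset[d]$ with $|S|=s$ there is a contaminated law $P_S$ of the stated kind for $\beta^*=(2\sigma\rho/\sqrt s)\mathbf 1_S$. These laws have densities $\mc L_S$ with respect to a common law $P_0$, and $\E_{P_0}\mc L_S\mc L_{S'}=1+\chi_{|S\cap S'|}$, where
\begin{align}\label{chi}
\chi_0=0,\qquad0\le\chi_t\le\frac1{4n}\exp\{3(t-D)_+/D\}.
\end{align}
\end{proposition}

\subsection{Proofs of the main theorems}
\subsubsection{Proof of Theorem \ref{t:main}}
The radii used by the algorithm are non-random. Apply Propositions \ref{p:screen} and \ref{p:weight} to each of them and to every $\beta\in\mc N_r$. The total failure probability is at most $2Te^{-2L}+\delta/2\le\delta$. On the remaining event, in both cases,
\[
\frac\lambda{\sigma_x}\|\hat g-g\|_{(s')}\le\lambda\|\hat g-g_U\|_{(s')}+\|\Delta_{U^c}\|_2\le C\lambda\Big(\frac{\rho_*}{C_*}+\sqrt{\eps\rho}\Big)\le\frac{Cr}{\sqrt{C_*}} .
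\]
Here we used Proposition \ref{p:bias}, $\eps\le r_o\le\rho_*/C_*\le\rho/C_*$ and $\lambda\rho=4\sigma_xr$. For large $C_*$, Proposition \ref{p:round} applies. Since $0\in\mc N_R$, induction shows that $\beta\in\mc N_r$ throughout. At the end, either $r=(1-\gamma)^TR$, or $r/(r+\sigma)<\rho_*\le1/2$ and so $r<2\sigma\rho_*$.

In case (H) there are $O(\log n)$ runs of TAIL-VOTE, each of cost $O(nd)$, and \eqref{cw} has size $\mathrm{poly}(n)$ because $|U|\le Cn$. \qed

\subsubsection{Proof of Theorem \ref{t:cover}}
Apply Proposition \ref{p:cover} to each of the at most $T$ radii. Each grid contains the previous one, so the claim follows by induction. An iteration examines $O(ds^{1/\alpha})$ pairs at cost $O(n)$ each. \qed

\subsubsection{Proof of Theorem \ref{t:lower}}
We use the average correlation argument of \cite{FGRVX}. Let $S,S'$ be independent uniform $s$-subsets of $[d]$, and let $\varsigma=s^2/d\le e^{-4}$. Then $\Pb(|S\cap S'|\ge t)\le\varsigma^t$, and
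\begin{align}\label{overlap}
\sum_{t>D}\varsigma^te^{3(t-D)}\le\varsigma^D .
\end{align}
Fix a query $f$, with mean $p_0$ under $P_0$ and mean $p_S$ under $P_S$. If $p_0$ is not a valid answer for $P_S$, then
\[
0<\mathrm{Var}_{P_0}f\le p_0(1-p_0)\le p_S(1-p_S)+|p_S-p_0|\le2n(p_S-p_0)^2 .
\]
Let $\mc A$ be the family of such $S$ with a given sign of $p_S-p_0$, and suppose it is non-empty. We average $p_S-p_0=\E_{P_0}(f-p_0)(\mc L_S-1)$ over $\mc A$. The Cauchy--Schwarz inequality, \eqref{chi} and \eqref{overlap} give
\[
\frac1{2n}\le\E[\chi_{|S\cap S'|}\mid S,S'\in\mc A]\le\frac1{4n}\Big(1+\frac{\varsigma^D}{\Pb(S\in\mc A)^2}\Big).
\]
Hence $\Pb(S\in\mc A)\le\varsigma^{D/2}$.

Now answer every query by its mean under $P_0$. The queries and the output are then independent of $S$, and all answers are valid for $P_S$ with probability at least $3/4$. If a vector is at distance less than $\sigma\rho$ from the coefficient vectors of two sets, these sets intersect. So the error is less than $\sigma\rho$ with probability at most $\varsigma$. Since $3/4-e^{-4}>2/3$, some $S$ has the required property. \qed

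\medskip
Proposition \ref{p:hard} also bounds tests of low samplewise degree in the sense of \cite{BBHLS}. Take the likelihood ratio of $n$ samples from $P_S$, with $S$ uniform, against $P_0$. Its projection onto the span of the functions of at most $D$ observations has squared norm
\begin{align}\label{lowdeg}
1+\E\sum_{k=1}^D\binom nk\chi_{|S\cap S'|}^k\le1+\frac{\varsigma+\varsigma^D}3\le1+\frac{s^2}d ,
\end{align}
again by \eqref{chi} and \eqref{overlap}.

\section{Proofs}\label{sec:proofs}
When a single clean observation is considered, we drop the index $i$ and write
\[
R_j=x^\top\Delta+\xi-x_j\Delta_j .
\]
This variable is independent of $x_j$.

\subsection{Proof of Proposition \ref{p:round}}
Let $f=(\lambda/\sigma_x)(\hat g-g)$ and $\tau=\gamma(1-\gamma)r/\sqrt s$. Before rounding, the error in coordinate $j$ is $-(1-\ell_j/\sigma_x)\Delta_j+f_j$, where $0\le1-\ell_j/\sigma_x\le1-3\gamma$.

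Since $\|f\|_{(s')}<\sqrt s\,\tau$, fewer than $s$ coordinates have $|f_j|\ge\tau$. Together with $\supp\beta^*\cup\supp\beta$ they form a set $E$ with $|E|\le s'$. Outside $E$, the rounded vector and $\beta^*$ both vanish. On $E$, the error before rounding has norm at most $(1-3\gamma)r+\gamma r/2$. Rounding toward zero does not increase the error outside $\supp\beta^*$, and it adds at most $\sqrt s\,\tau\le\gamma r$ on $\supp\beta^*$. The total is at most $(1-\gamma)r$. \qed

\subsection{Proof of Proposition \ref{p:bias}}
Let $h(t)=\max\{-1,\min(t,1)\}$ be the derivative of the Huber loss. Averaging over $\upsilon$ gives $\E[b^\circ\mid x,\xi]=h((x^\top\Delta+\xi)/\lambda)$. Define the odd non-decreasing function
\[
\psi_j(t)=\tfrac12\E\big[h((R_j+t)/\lambda)-h((R_j-t)/\lambda)\big].
\]
Since $\E|R_j|\le\sigma_xr+\sigma\le\lambda/4$, we have $\Pb(|R_j|\le\lambda/2)\ge1/2$. Therefore
\begin{align}\label{psi}
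\tfrac12\min\{t/\lambda,\tfrac12\}\le\psi_j(t)\le t/\lambda\qquad(t\ge0).
\end{align}
By the symmetry of $\mu$, the conditional mean of $b^\circ\sgn(x_j)$ given $|x_j|$ is $\psi_j(|x_j|\Delta_j)$. Thus $g_j=\E\psi_j(|x_j|\Delta_j)$. The first claim follows from \eqref{psi}, $\E|x_j|\le\sigma_x$, $\Pb(|x_j|\ge1)\ge1/K$ and $|\Delta_j|\le\lambda/4$.

Next, $\I(b^\circ x_j\ge A)=\I(|x_j|\ge A)(1+b^\circ\sgn x_j)/2$, so
\[
\theta_j=\E\big[\psi_j(|x_j|\Delta_j)\ \big|\ |x_j|\ge A\big].
\]
The tail bounds give $\E[|x_j|\mid|x_j|\ge A]\le2K^2A$, and the second claim follows from \eqref{psi}. \qed

\subsection{Proof of Proposition \ref{p:vote}}
We condition on $\mc O$ and on the outliers. Under Huber contamination, the other rows remain i.i.d.\ with the clean law. Let $k=|J|$ and
\[
\mc E=nk\eps\eta A^{-\alpha}=kL(A_*/A)^{1+\alpha/2}\ge k\log d .
\]
From $k(B\eps\lambda/A)^2\le r^2$ and $r/\lambda\le\rho$, we get $k\le A^2\rho^2/\eps^2$, and so $k\kappa\le1$. Also $\kappa\le A^{-\alpha}$, $\eta\le\eps$ and $A^{-\alpha}/(2K)\le p\le KA^{-\alpha}/2$.

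As long as $J\subset V$, consider the potential
\[
\Phi=\prod_{j\in J}\frac W{w_j}\ge1,
\]
which starts at $d^k$. Removing an index outside $J$ multiplies $\Phi$ by at most $e^{-k\kappa}$. No row decreases a weight, and by line 7 a row multiplies $W$ by at most $\exp\{2(K+2)\eta A^{-\alpha}\}$. Hence all the outliers together multiply $\Phi$ by at most $e^{2(K+2)\mc E}$.

\medskip\noindent\emph{The effect of a clean row.}
Condition on the earlier rows, and let $\pi_j=w_j/W\le\kappa$ for $j\in V$. Put
\[
\bar a=\sum_{j\in V}\pi_ja_j,\qquad G=\{\bar a\le(K+2)A^{-\alpha}\},\qquad \Xi=\eta\Big(k\bar a-\sum_{j\in J}a_j\Big).
\]
Let $F$ be the factor by which the row multiplies $\Phi$. Since $e^\eta-1\le\eta+\eta^2$, we have $\log F\le\Xi\,\I_G+(K+2)k\eta^2A^{-\alpha}$. With $\varphi(t)=e^t-1-t\ge0$, it follows that
\begin{align}\label{drift}
\log\E F\le(K+2)k\eta^2A^{-\alpha}+\E\Xi+\eta\sum_{j\in J}\Pb(a_j=1,G^c)+\E\varphi(\Xi).
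\end{align}
We bound the last three terms in turn.

First, Proposition \ref{p:bias} gives $\theta_j\ge B\eps/2$ for $j\in J$, and
\[
\sum_j\pi_j\theta_j\le\|\pi\|_2\|\theta\|_2\le\sqrt\kappa\cdot2K^2A\rho\le2K^2\eps .
\]
Hence $\E\Xi=\eta p\,(k\sum_j\pi_j\theta_j-\sum_{j\in J}\theta_j)\le kp\eps\eta\,(2K^2-B/2)$.

For the other two terms, let $a^\pm_j=\I(\pm x_j\ge A)$. Each of the vectors $a^+$ and $a^-$ has i.i.d.\ Bernoulli$(p)$ coordinates, and $a$ equals one of them. So $\E f(a)\le2\E f(a^+)$ for every $f\ge0$.

Second, since $\pi_l\le\kappa$,
\[
\E\exp\Big(\sum_l\pi_la_l^+/\kappa\Big)\le\exp\{(e-1)p/\kappa\}\le\exp(KA^{-\alpha}/\kappa).
\]
Using $\pi_j\le A^{-\alpha}$, Markov's inequality and $\rho\ge r_o$, we obtain
\[
\Pb(a_j=1,G^c)\le2p\,\Pb\Big(\sum_{l\ne j}\pi_la^+_l>(K+1)A^{-\alpha}\Big)\le2pe^{-\rho^2/\eps^2}\le2p\eps .
\]

Third, write $\Xi=\sum_jc_j(a_j-p)$, where the numbers $c_j=\eta\{k\pi_j-\I(j\in J)\}$ sum to zero. Since $k\kappa\le1$, we have $|c_j|\le\eta$ and $\sum_jc_j^2\le2k\eta^2$. Also $2kp\eta^2\le Kk\kappa\rho^2\le K$. Therefore
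\[
\E\varphi(\Xi)\le2\Big\{\E\exp\sum_jc_j(a_j^+-p)-1\Big\}\le2(e^{2kp\eta^2}-1)\le4e^Kkp\eta^2 .
\]
Substituting in \eqref{drift} gives $\E F\le e^{-B'\mc E/n}$, where $B'=B/(4K)-C_K$ and $C_K$ depends only on $K$. We take $B$ large enough that $B'>0$.

\medskip\noindent\emph{Conclusion.}
Let $\mc M$ be the product of $Fe^{B'\mc E/n}$ over the clean rows that are processed while $J\subset V$. It is the final value of a non-negative supermartingale, so $\E\mc M\le1$.

Suppose that the output is disjoint from $J$. Then either at least $n/2$ clean rows were processed, or $m$ indices were removed. Since $k\kappa m\ge C_m\mc E$ by \eqref{par}, in both cases
\[
1\le\Phi\le\mc M\exp\big[\{2K+5-\min(B'/2,C_m)\}\mc E\big].
\]
Markov's inequality gives the claim for large $B$ and $C_m$. Replacing $b_i$ by $-b_i$ changes $\theta$ to $-\theta$, and the proof is otherwise the same. \qed

\subsection{Proof of Proposition \ref{p:screen}}
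At every level, $\omega\ge A_*^{-\alpha}$, and so $n\rho^2\omega\ge L\ge1$. The values of $\omega$ form a geometric sequence bounded by $1$. Hence $|U|\le s'+Cn\rho^2\le Cn\rho^2$, because $\rho\ge r_d$.

\medskip\noindent\emph{Coordinates with $|\Delta_j|<2B\eps\lambda$.}
Apply Proposition \ref{p:vote} to every level, to both signs, and to every admissible $J\subset\supp\Delta$ with $|J|\ge s(A/A_*)^{1+\alpha/2}$. Each failure probability is at most $\exp\{-C'(sL+A_*/A)/2\}$. For $C'\ge2$, their sum is at most $2^{s'+1}e^{-C'sL/2}$. We choose $C'$ so that this is at most $\frac12e^{-(C_0+2)sL}$. This fixes $B$ and $C_m$, and $B\eps\le1/2$ holds for large $C_*$.

Outside the failure events, for every level $A$, at most $2s(A/A_*)^{1+\alpha/2}$ indices $j\notin U$ have $|\Delta_j|\ge B\eps\lambda/A$. Group the coordinates by the intervals $[B\eps\lambda/A,2B\eps\lambda/A)$. Those below all the intervals have $|\Delta_j|<2B\eps\lambda/A_*$; this is also true when $A_*<1$ and there are no levels. Since $r_{(\alpha)}=\sqrt s\,\eps/A_*$,
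\[
\sum_{j\notin U,\ |\Delta_j|<2B\eps\lambda}\Delta_j^2\le8B^2\lambda^2r_{(\alpha)}^2\sum_A\Big(\frac A{A_*}\Big)^{\alpha/2-1}+s'\Big(\frac{2B\eps\lambda}{A_*}\Big)^2\le C\lambda^2r_{(\alpha)}^2 .
\]

\noindent\emph{Coordinates with $|\Delta_j|\ge2B\eps\lambda$.}
Let $f=n^{-1}\sum_{i\le n}b_i^\circ z_i-g$. For a unit vector $v$, the variable $b_i^\circ z_i^\top v$ is sub-Gaussian with an absolute constant, because $z_i$ is uniform on $\{\pm1\}^d$ and $|b_i^\circ|=1$. A union bound over $1/2$-nets on all supports of size $s'$ gives
\begin{align}\label{dev}
\|f\|_{(s')}\le Cr_d
\end{align}
except with probability $\frac12e^{-(C_0+2)sL}$. Moreover, $\|\bar g-g-f\|_\infty\le2\eps$.

Since $|\supp\Delta|\le|U_0|$, there is an injection $j\mapsto j'$ from $\supp\Delta\setminus U_0$ to $U_0\setminus\supp\Delta$. We have $|\bar g_j|\le|\bar g_{j'}|$ and $g_{j'}=0$, so $|g_j|\le4\eps+|f_j|+|f_{j'}|$. If $|\Delta_j|\ge2B\eps\lambda$, then $|g_j|\ge B\eps/K\ge8\eps$, and therefore
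\[
|\Delta_j|\le2K\lambda|g_j|\le4K\lambda(|f_j|+|f_{j'}|).
\]
By \eqref{dev}, these coordinates have norm at most $C\lambda r_d$. \qed

\subsection{Proof of Proposition \ref{p:weight}}
All sums run over $i>n$. We use the following consequence of Theorem 4.6.1 of \cite{Ver}. If $\Gamma$ is an $N\times k$ matrix of independent fair signs, then with probability at least $1-2e^{-t}$,
\begin{align}\label{ver}
\|N^{-1}\Gamma^\top\Gamma-I\|_{\mathrm{op}}\le C\Big(\sqrt{\frac{k+t}N}+\frac{k+t}N\Big).
\end{align}
Take a union bound over supports, and for the second inequality below also over sets of $\lceil2\eps n\rceil$ rows. For all $s'$-sparse unit vectors $v$ and all $u\in[0,1]^n$ with $\sum u_i\le2\eps n$, we get
\begin{align}\label{stab}
\frac1n\sum(z_i^\top v)^2\ge1-Cr_d,\qquad\frac1n\sum u_i(z_i^\top v)^2\le C\Big(r_d^2+\eps\log\frac1\eps\Big).
\end{align}
We also need a bound of the form
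\begin{align}\label{cert}
\max_{M\in\mathfrak M_U}\frac1n\sum z_i^\top Mz_i\le1+\varrho .
\end{align}
In case (H), the set $U$ is independent of $\{z_i\}_{i>n}$ because $\beta$ is non-random, and $|U|+sL\le Cn\rho^2$. So \eqref{ver} gives \eqref{cert} with $\varrho=C\rho$. In case (S), Hoeffding's inequality bounds all entries of $n^{-1}\sum z_iz_i^\top-I$ by $C\sqrt{L/n}$ with probability at least $1-\delta/2$. This gives \eqref{cert} with $\varrho=Cs\sqrt{L/n}$. For large constants, it is likely that \eqref{stab}, the analogue of \eqref{dev} for the second half and, in case (H), \eqref{cert} all hold.

Let $u_i=1-\hat w_i\I(i\notin\mc O)$, so that $\sum u_i\le2\eps n$. The weights $w_i=\I(i\notin\mc O)$ are feasible in \eqref{cw}, so the value attained by $\hat w$ is at most $1+\varrho+\eps$. Let $v$ be an $s'$-sparse unit vector supported on $U$. Then $vv^\top\in\mathfrak M_U$, and by \eqref{stab},
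\[
\frac1n\sum_{i\in\mc O}\hat w_i(Z_i^\top v)^2\le1+\varrho+\eps-\frac1n\sum(1-u_i)(z_i^\top v)^2\le\varrho+C\Big(r_d+\eps\log\frac1\eps\Big).
\]
Finally,
\[
(\hat g-g)^\top v=\Big(\frac1n\sum b_i^\circ z_i-g\Big)^\top v-\frac1n\sum u_ib_i^\circ z_i^\top v+\frac1n\sum_{i\in\mc O}\hat w_ib_iZ_i^\top v .
\]
Apply \eqref{dev} to the first term and the Cauchy--Schwarz inequality to the others. With $\sqrt{\eps r_d}\le\eps+r_d$, the sum is at most $C(r_d+r_o+\sqrt{\eps\varrho})$. Substituting the two values of $\varrho$ completes the proof. \qed

\subsection{Proof of Proposition \ref{p:cover}}
Here $C$ may depend on $\alpha,K,\zeta,\Lambda$. We first need a tail bound for $x^\top v$. Discard the event that some $|v_jx_j|$ exceeds $t$, and apply Chebyshev's inequality to the sum of the truncated terms, which are symmetric. This gives
\[
\Pb(|x^\top v|\ge t)\le K\Big(1+\frac2{2-\alpha}\Big)\frac{\|v\|_\alpha^\alpha}{t^\alpha}.
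\]
Let $c_0=1/(20K^2)$. Since $\sigma\le r/\rho_0$, for any given $\zeta$ we can choose $\Lambda$ so large that $(2/\Lambda)^\alpha\le c_0$ and
\begin{align}\label{small}
\Pb(|x^\top v+\xi|\ge\zeta\lambda/2)\le c_0\quad\text{whenever }\|v\|_\alpha\le r .
\end{align}
Let $\Delta=\beta^*-\beta$. For $u\in\R^d$, define its cost and the event that it covers:
\[
c(u)=\frac{\|u\|_\alpha^\alpha}{\lambda^\alpha},\qquad E(u)=\bigcup_j\big\{|u_jx_j|\ge\lambda,\ |y-x^\top\beta-u_jx_j|\le\zeta|u_jx_j|\big\}.
\]
Let $\mc U$ be the set of $u\in\tau\Z^d$ with $\|u\|_\infty\le2r$ and $c(u)\le4K$. These vectors, and the admissible $\beta$, have at most $Cs$ non-zero elements, each with at most $Cs^{1/\alpha}$ possible values. So there are at most $e^{CsL}$ triples $(\beta,u,u')$ with $u,u'\in\mc U$.

Let $\hat\Pb$ denote frequencies among the observed rows $i\le n$. By Hoeffding's inequality and $|\mc O|\le\eps n$, with probability at least $1-\delta/T$, all triples satisfy
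\begin{align}\label{unif}
|(\hat\Pb-\Pb)(E(u')\setminus E(u))|\le\epsilon':=\eps+Cr_d .
\end{align}
We work on this event, with $\epsilon'\le c_0$. Below, $\Pb$ refers to a fresh clean observation, with $\hat u$ held fixed.

\medskip\noindent\emph{The total cost is small.}
The selection rule gives $c(\hat u)\le4K\hat\Pb(E(\hat u))$, so $\hat u\in\mc U$. On $E(\hat u)$ we have $|x^\top\Delta+\xi|\ge(1-\zeta)\lambda$. By \eqref{small} and \eqref{unif}, $c(\hat u)\le8Kc_0$.

\medskip\noindent\emph{Wrong choices are cheap.}
Call an index $j$ with $\hat u_j\ne0$ \emph{correct} if $|\hat u_j-\Delta_j|\le2\zeta|\hat u_j|$, and \emph{wrong} otherwise. Let $u^{\rm w}$ be the restriction of $\hat u$ to the wrong indices. If $j$ is wrong, then the $j$-th event in $E(\hat u)$ implies
\begin{align}\label{wrong}
|R_j|\ge|(\Delta_j-\hat u_j)x_j|-\zeta|\hat u_jx_j|\ge\zeta\lambda .
\end{align}
By independence and \eqref{small}, $\Pb(E(u^{\rm w}))\le Kc_0c(u^{\rm w})$. The selection rule and \eqref{unif} give $c(u^{\rm w})/(4K)\le Kc_0c(u^{\rm w})+\epsilon'$. Hence $c(u^{\rm w})\le8K\epsilon'$.

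\medskip\noindent\emph{Little is missed.}
Call $j$ \emph{visible} if some non-zero $\bar u_j\in\tau\Z$ satisfies $|\bar u_j-\Delta_j|\le\zeta|\bar u_j|/2$, and fix such a value. Then $|\Delta_j|/2\le|\bar u_j|\le2|\Delta_j|$. If $j$ is not visible and $\Delta_j\ne0$, then $j\in\supp\beta^*$ and $|\Delta_j|\le2\tau/\zeta$. These indices contribute at most $(2\zeta r)^\alpha$ to $\|\Delta\|_\alpha^\alpha$.

Let $J$ be the set of visible indices that are not correct and have $|\hat u_j|<|\bar u_j|$. Put $u'=\bar u_J$, so that $c(u')\le(2/\Lambda)^\alpha\le c_0$ and $u'\in\mc U$. By the order of examination, each pair $(j,\bar u_j)$ with $j\in J$ was rejected because it had too few uncovered rows. Thus
\[
\hat\Pb(E(u')\setminus E(\hat u))\le c(u')/(4K).
\]
On the other hand, consider for $j\in J$ the events
\[
F_j=\big\{|\bar u_jx_j|\ge\lambda,\quad|R_j|<\zeta\lambda/2,\quad\max(|u'_l|,|\hat u_l|)\,|x_l|<\lambda\text{ for all }l\ne j\big\}.
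\]
They are disjoint and contained in $E(u')$. They do not meet $E(\hat u)$, by their last condition and \eqref{wrong}. By independence, the exact index and $\lambda/|\bar u_j|\ge1$,
\[
\Pb(F_j)\ge\frac{|\bar u_j|^\alpha}{K\lambda^\alpha}\{1-c_0-Kc(u')-Kc(\hat u)\}\ge\frac{|\bar u_j|^\alpha}{2K\lambda^\alpha}.
\]
So \eqref{unif} gives $c(u')/(2K)-\epsilon'\le c(u')/(4K)$, that is, $c(u')\le4K\epsilon'$.

\medskip\noindent\emph{Conclusion.}
If $j$ is correct, then $|\Delta_j-\hat u_j|\le4\zeta|\Delta_j|$. For every other $j$,
\[
|\Delta_j-\hat u_j|\le3|u_j^{\rm w}|+2|u'_j|+|\Delta_j|\,\I(j\text{ is not visible}).
\]
Therefore $\|\Delta-\hat u\|_\alpha^\alpha\le C_1(\zeta^\alpha+K\Lambda^\alpha\epsilon')r^\alpha$, where $C_1$ is an absolute constant. Choose $\zeta$, then $\Lambda$, and then the bound on $\eps+r_d$, so that this is at most $(r/2)^\alpha$. \qed

\subsection{Proof of Proposition \ref{p:hard}}
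As in the moment matching construction of \cite{DKS}, the outliers cancel the first-order signal. Here the cancellation is done in each coordinate, and only on entries below a level $A$. The larger entries are left in place in case (H), and their effect is deleted in case (S). In this proof, $C$ depends only on $\alpha,K,\bar\rho$.

\subsubsection{Construction}
Let $\alpha'=\min(3,1+\alpha/2)\in(2,\alpha)$. The noise has density $\nu(y)\propto(1+y^2)^{-\alpha'/2}$, which has a finite absolute moment $\sigma$ and satisfies
\begin{align}\label{peetre}
|\nu'|+|\nu''|\le C\nu,\qquad\nu(y-t)\le C(1+|t|)^{\alpha'}\nu(y).
\end{align}
Put $\vartheta=2\sigma\rho/\sqrt s$ and $A=c_1\eps/\vartheta$, where $c_1\le1$ is a small constant fixed below. Given $c_1$ and any $C_2\ge1$, a sufficiently small $c$ in Theorem \ref{t:lower} ensures that
\begin{align}\label{Alarge}
A^q\ge C_2D^2\eps^2n,\qquad\text{and in case (S) also }A^\alpha\ge s .
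\end{align}
In particular $A\ge1$ and $\vartheta\le1$. Let $\phi(x)=x$ in case (H), and $\phi(x)=x\,\I(|x|\le A)$ in case (S).

For $k\le s$, let $V_k=\vartheta\sum_{j\le k}\phi(x_j)$, and let $\nu_k$ be the density of $V_k+\xi$. Since $\vartheta\sqrt s\le2\sigma\bar\rho$, the Marcinkiewicz--Zygmund inequality gives $\E|V_k|^{\alpha'}\le C(\vartheta\sqrt k)^{\alpha'}\le C$. By \eqref{peetre} and Jensen's inequality,
\begin{align}\label{nuk}
\nu/C\le\nu_k\le C\nu,\qquad|\nu_k'|\le C\nu .
\end{align}
Under $P_0$, let $x\sim\mu^{\otimes d}$ and $y\sim\nu_s$ be independent. Let $P'_S$ be the law of $(y,x)$ when $y=\vartheta\sum_{j\in S}\phi(x_j)+\xi$. Its density with respect to $P_0$ is
\[
\mc L'_S=\nu\Big(y-\vartheta\sum_{j\in S}\phi(x_j)\Big)\Big/\nu_s(y).
\]
For a scalar $x$, define
\[
G(x,y)=\frac{\nu_{s-1}(y-\vartheta\phi(x))-\nu_{s-1}(y)}{\nu_s(y)},\qquad G^\le=G\,\I(|x|\le A),\qquad G^>=G-G^\le,
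\]
and let $H=G^\le-\E_xG^\le$, where $\E_x$ integrates over $x\sim\mu$. Since $\vartheta A\le1$, \eqref{peetre} and \eqref{nuk} give $|G^\le|\le C\vartheta\min(|x|,A)$. For small $c_1$ we therefore have $|H|\le\eps$, and $\E_xH^2\le C\vartheta^2$ for every $y$. So
\[
\frac{dQ_S}{dP_0}=\prod_{j\in S}\Big\{1-\frac{1-\eps}\eps H(x_j,y)\Big\}
\]
defines a probability law. Put $P_S=(1-\eps)P'_S+\eps Q_S$.

In case (H), $P'_S$ is the clean law. In case (S), its total variation distance from the clean law is at most
\[
\|\nu'\|_{L^1}\,s\vartheta\,\E\big[|x_1|\,\I(|x_1|>A)\big]\le Cc_1\eps sA^{-\alpha}\le\eps
\]
for small $c_1$, by \eqref{Alarge}. Hence $P_S$ is of the stated kind in both cases.

\subsubsection{Correlations}
Let $\|\cdot\|$ be the norm of $L^2(P_0)$. Suppose that $|S\cap S'|=t$, and relabel so that $S=\{1,\dots,s\}$ and $S\cap S'=\{1,\dots,t\}$. Let $\mc L_{(t)}=\E_{P_0}[\mc L_S\mid y,x_1,\dots,x_t]$. By independence and symmetry,
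\[
\chi_t=\E_{P_0}\mc L_S\mc L_{S'}-1=\|\mc L_{(t)}-1\|^2 .
\]
The marginal law of $y$ is $\nu_s$ under both $P_S$ and $P_0$, so $\chi_0=0$.

Let $\nabla_j$ be the orthogonal projection that subtracts from a function its average over $x_j$. In the Hoeffding decomposition of $\mc L_{(t)}$ given $y$, every term of order at least two involves some pair of coordinates. Hence
\begin{align}\label{hoeff}
\chi_t\le t\chi_1+\binom t2\|\nabla_1\nabla_2\mc L_{(t)}\|^2 .
\end{align}

For functions of $y$, put $\|f\|_\nu^2=\int f^2/\nu$ and $\mathsf T_uf=f(\cdot-u)$. By \eqref{peetre},
\begin{align}\label{shift}
\|\mathsf T_uf\|_\nu^2\le C(1+|u|)^{\alpha'}\|f\|_\nu^2,\qquad\|(\mathsf T_u-1)f\|_\nu^2\le C(u^2+|u|^{\alpha'})(\|f\|_\nu^2+\|f'\|_\nu^2).
\end{align}
The second bound follows from the first, by integrating $f'$ when $|u|\le1$ and by the triangle inequality when $|u|>1$.

\medskip\noindent\emph{First order.}
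We have $\E_{P_0}[\mc L'_S\mid y,x_1]-1=G-\E_xG$. By the choice of $Q_S$,
\[
\mc L_{(1)}-1=(1-\eps)(G^>-\E_xG^>).
\]
In case (S), $G^>=0$ and so $\chi_1=0$. In case (H), \eqref{nuk}, \eqref{shift} and the tail bound give
\[
\chi_1\le C\,\E\big[(|\vartheta x_1|^2+|\vartheta x_1|^{\alpha'})\,\I(|x_1|>A)\big]\le C\{(\vartheta A)^2+(\vartheta A)^{\alpha'}\}A^{-\alpha}\le C\eps^2A^{-\alpha}.
\]

\noindent\emph{Second order.}
The operator $\nabla_1\nabla_2$ annihilates functions that do not depend on $x_1$ or do not depend on $x_2$. It therefore has the same value on $\mc L'_S$ as on
\[
\nu_s^{-1}\,\mathsf T_{V_s-V_2}(\mathsf T_{\vartheta\phi(x_1)}-1)(\mathsf T_{\vartheta\phi(x_2)}-1)\nu .
\]
Using \eqref{nuk}, the first bound of \eqref{shift} once, the second bound twice, and independence, we get
\[
\|\nabla_1\nabla_2\mc L'_S\|^2\le C\big\{\E(|\vartheta x_1|^2+|\vartheta x_1|^{\alpha'})\big\}^2\le C\vartheta^4 .
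\]
Conditioning on $(y,x_1,\dots,x_t)$ commutes with $\nabla_1\nabla_2$ and does not increase this norm. By its product form, the contribution of $\eps Q_S$ to $\nabla_1\nabla_2\mc L_{(t)}$ has squared norm at most
\[
\eps^2(C\vartheta^2/\eps^2)^2(1+C\vartheta^2/\eps^2)^{t-2}.
\]
Since $\vartheta\le\eps/A$, substituting in \eqref{hoeff} gives, in both cases,
\[
\chi_t\le C\eps^2t^2A^{-q}e^{Ct/A^2}.
\]
By \eqref{Alarge} and $\eps^2n\ge1$, we also have $A^4\ge A^q\ge C_2D^2$. For large $C_2$, it follows that
\[
\chi_t\le\frac1{4n}\Big(\frac tD\Big)^2e^{t/D-1}\le\frac1{4n}\exp\{3(t-D)_+/D\},
\]
which is \eqref{chi}. \qed

\end{document}
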